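# On Provable Limits of Depth in Decoupled Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The decoupled graph convolutional network (DGCN) of Cong, Ramezani and Mahdavi gives each of its $L$ propagation steps a weight matrix and a learnable mixing weight. It was designed to gain expressive power from depth without losing generalization. We ask how much capacity the $L$ matrices actually provide. We determine the worst-case memorization capacity and generalization gap of DGCN up to universal constants, jointly in the depth, the feature dimension $d_0$, and the ratio $R$ of norm to margin. Both are governed by one explicit quantity, which has four regimes. With polynomially bounded weights, the $d_0L$ effective parameters memorize only $O(d_0\log^2L)$ labels. At no depth does the capacity exceed $O(\min\{R^2,\sqrt{d_0}R\})$. Consequently, learning the mixing weights, and even the depth, gives a generalization gap free of the depth and of the node degrees. The proofs use the reversibility of the random walk, and the conclusion fails on directed graphs.

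## 1 Introduction

Many deep graph models separate propagation from feature transformation [2, 3, 4]. Cong, Ramezani and Mahdavi [1] reached such a model from a generalization analysis. They argued that deep GCNs are expressive but generalize poorly, and proposed DGCN, a weighted ensemble of $L$ linear models with one model per hop. The intention is that $L$ separate weight matrices retain expressive power, while averaging them controls generalization.

Neither half of this intention has been quantified. The expressiveness results of [1] concern the coupled GCN. Its bound for DGCN [1, Theorem 5] contains the factor $(\sqrt d)^L$, where $d$ is the maximum degree. That bound also freezes the mixing weights, although learning them is the point of the architecture.

**Contributions.** We answer two questions under the norm assumption of [1].

**Q1:** *How many of the $L$ weight matrices count?*
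In Section 4 we determine the number of labels that DGCN can memorize on the most favorable graph. For a fixed norm budget this number grows at most logarithmically in $L$ and then stops growing. To use all $L$ matrices, the weights must be exponentially large in $L$.

**Q2:** *What does it cost to learn the mixing weights?*
In Section 5 we show that the same number determines the worst-case transductive generalization gap. The upper bound holds for every graph and every training algorithm. The lower bound shows that no learner has a better worst-case label requirement.

In Section 6 we use the analysis to replace the $L$ hops by logarithmically many fixed filters, and we show that their number is optimal.

## 2 Related works

**Expressivity of decoupled models.** Wang and Zhang [5] show that a linear spectral GNN can produce any scalar output if the eigenvalues are simple and the features miss no frequency. That result places no bound on the weights. Chen, Chen and Bruna [6] separate GNNs from MLPs on propagated features by the trees they distinguish. We instead count the labels that bounded weights can fit with a margin.

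**Generalization analysis of decoupled models.** Upper bounds are known for multi-scale GNNs [7], linear polynomial convolutions [8], GCNs with and without residual connections [9], GPR-GNN and APPNP [10], and spectral GNNs [11]; see [12] for a recent survey. They are expressed through sums over hops or graph-dependent norms of the propagation. We know of no earlier bound for learned hop weights that is matched by a lower bound in its dependence on depth.

**Literature with related techniques.** The closest mathematical results are those of Beckermann and Townsend [13] and of Gao, Li and Wellner [14]. The former show that the singular values of Hermitian Krylov matrices decay like $e^{-ck/\log L}$. The latter bound the entropy of Laplace transforms. Both exhibit the logarithmic effect behind our third regime. Our second regime corresponds to the entropy of functions of bounded variation [15].

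We borrow three further ideas:

- Rota's dilation [16], combined with Lépingle's inequality [17], is a known way to bound the variation of a Markov orbit; see also [18].
- Chaining combined with Maurey's sampling is the standard way to cover convex hulls [19, 20].
- The stochastic matrices in our lower bound are of Soules type [21].

What is new is the sharp joint dependence on $L$, $d_0$ and $R$, its validity for a small random sample of nodes in an arbitrary irregular graph, and the graphs that attain it.

## 3 Preliminaries

**Notations and setup.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph on $N$ nodes with a self-loop at each node. Its adjacency and degree matrices are $A$ and $D$, and $P=D^{-1/2}AD^{-1/2}$. The rows $x_i$ of $X\in\mathbb R^{N\times d_0}$ are the features, and the labels are $y_i\in\{\pm1\}$. Logarithms are natural. The letters $c,C$ denote positive universal constants, which may change between lines.

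**DGCN architecture.** The vector of logits is
$$
f=\sum_{\ell=1}^L\alpha_\ell P^\ell X\big(\beta_\ell W^{(\ell)}+(1-\beta_\ell)I\big)v,\qquad \alpha_\ell\ge0,\quad \sum_\ell\alpha_\ell=1,\quad \beta_\ell\in[0,1].
$$
All of $\alpha,\beta,W^{(\ell)},v$ are learnable.

**Assumption 1** (as in [1]). $\|x_i\|_2\le B_x$, $\|W^{(\ell)}\|_2\le B_w$ and $\|v\|_2\le1$. We take $B_w\ge1$.

The attainable logits are then exactly
$$
\mathcal F=\Big\{\sum_{\ell=1}^LP^\ell Xw_\ell:\ \sum_{\ell}\|w_\ell\|_2\le B_w\Big\}.
$$
One inclusion is the triangle inequality. For the other, take a unit vector $v$, $\beta_\ell=1$, $\alpha_\ell\propto\|w_\ell\|_2$ and $W^{(\ell)}=w_\ell v^\top/\alpha_\ell$ whenever $w_\ell\neq0$.

We write $L=\infty$ for the union of these classes over all depths. Our upper bounds also allow a hop $\ell=0$, so they cover APPNP and GPR-GNN with a linear encoder and hop weights of $\ell_1$-norm at most one.

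Fix a margin $\gamma>0$ on the logits. We assume throughout that $R\ge1$, where
$$
R=\frac{B_wB_x}{\gamma},\qquad r=\frac{R}{\sqrt{d_0}},\qquad t=\log\frac{e\,r}{\log(eL)}.
$$

## 4 On the true expressiveness of deep decoupled GCNs

**Definition 1.** DGCN *memorizes $k$ labels* on $(\mathcal G,X)$ if $\mathcal V$ can be split into $k$ groups of equal size with the following property. For every labeling $y$ that is constant on each group, some $f\in\mathcal F$ has $y_if_i\ge\gamma$ at all nodes. The *capacity* is the largest such $k$ over all graphs and features.

Singleton groups correspond to fitting all $2^N$ labelings. The groups have equal size so that the count cannot be carried by a few nodes that a random split would never see.

**Table 1:** The quantity $\kappa=\kappa(L,d_0,R)$. It is continuous and nondecreasing in $R$.

| Regime | Range | $\kappa$ |
|---|---|---|
| I | $r\le1$ | $R^2$ |
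| II | $1\le r\le\log(eL)$ | $\sqrt{d_0}\,R$ |
| III | $1\le t\le L$ | $d_0\,t\log(eL/t)$ |
| IV | $t\ge L$ | $d_0L$ |

In all regimes $\kappa\le\min\{R^2,\sqrt{d_0}R,d_0L\}$. For $L=\infty$ we have $\kappa=\min\{R^2,\sqrt{d_0}R\}$.

**Theorem 1.** *The capacity of DGCN lies between $c\kappa$ and $C\kappa$. The lower bound is attained on regular graphs, with features in $\{0,B_xe_1,\dots,B_xe_{d_0}\}$ and logits exactly $\pm\gamma$. The group size can be any sufficiently large even number.*

The proof is in Appendices A–C. Since $\kappa\le d_0\max\{1,t\}\log(eL)$ and $r\ge e^{t-1}$, we obtain the following.

**Corollary 1.** *Suppose DGCN fits every labeling of some $N$-node graph with margin $\gamma$, and $N>Cd_0\log(eL)$. Then*
$$
R\ \ge\ \sqrt{d_0}\,\exp\Big(\frac{N}{Cd_0\log(eL)}-1\Big).
$$

We compare this with related models.

- **APPNP** with fixed hop weights is linear in a single $N\times d_0$ matrix, and its capacity is $\Theta(\min\{R^2,d_0\})$. In regime I, the extra matrices of DGCN add nothing to this. In regime II they add a factor $r$, which does not depend on $L$.
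- **DGCN with polynomial weights**, $r=L^{\Theta(1)}$, has capacity $\Theta(d_0\log^2L)$. Reaching the parameter count $d_0L$ requires $r=e^{\Omega(L)}$.
- **Coupled GCN** has no such restriction. Take $k$ cliques of size $k$ with features $(1,z)$, where the bit $z$ equals one on $j$ nodes of clique $j$. One ReLU layer with knots at $0,1/k,\dots,(k-1)/k$ interpolates any $k$ labels with $\|W\|_2\|v\|_2=O(k^2\gamma)$. DGCN needs $R=e^{\Omega(k/\log(eL))}$ once $k\gg\log(eL)$.
- **Directed graphs** behave differently. On a directed $L$-cycle, let $P$ be the shift and let $X$ be the indicator of one node. Then $R=L$ fits all $L$ labels, whereas an undirected graph allows $O(\log^2L)$.

## 5 The view from generalization

**Problem setup.** As in [1], the graph, features and labels are fixed. A uniformly random set of $m$ nodes is labeled, and the other $u=N-m$ nodes are tested. Let $\psi(z)=\min\{1,\max\{0,z\}\}$. The training loss $\mathcal R_m^\gamma(f)$ is the training average of $1-\psi(y_if_i/\gamma)$. The test error $\mathcal R_u(f)$ is the fraction of test nodes with $y_if_i\le0$.

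**Theorem 2.** *Let $n=\min\{m,u\}$.*

*(a) For every graph, features and labels, with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*
$$
\mathcal R_u(f)\le\mathcal R^\gamma_m(f)+C\sqrt{\kappa/n}+\sqrt{2\log(1/\delta)/n}.
$$

*(b) For every $m$ there is an instance with $u\ge m$ on which*
$$
\mathbb E\sup_{f\in\mathcal F}\big(\mathcal R_u(f)-\mathcal R_m^\gamma(f)\big)\ge c\min\{1,\sqrt{\kappa/m}\}.
$$

*(c) If $m\le c\kappa$, there are a graph and features on which every learner has expected test error at least $1/4$, for some labeling that DGCN fits with margin $\gamma$.*

The proof is in Appendix C. Three consequences deserve mention.

- The factor $(\sqrt d)^L$ is unnecessary, and so is freezing $\alpha$ and $\beta$. Part (a) does not involve the degrees, the training time or the optimizer.
- Part (a) holds for $L=\infty$. The depth may therefore be chosen after seeing the labels, without even the $\sqrt{\log L}$ cost of a union bound.
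- By (a) and (c), $\Theta(\kappa)$ labels are necessary and sufficient in the worst case to learn a DGCN-separable labeling to constant error, when $u\ge m$.

The mechanism is that the orbit $PX,P^2X,\dots$ moves slowly. It is an average of martingales, so its total movement is limited. Also, each doubling of the hop count contributes only $O(d_0\log(1/\varepsilon))$ new directions at precision $\varepsilon$.

On regular graphs, the first observation extends to arbitrary nonlinear encoders. For a class $\mathcal H$ of functions on $\mathcal V$, write
$$
\operatorname{Rad}_n(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\Big|\frac1n\sum_{s=1}^n\xi_sh(i_s)\Big|,
$$
where the nodes $i_s$ and signs $\xi_s$ are independent and uniform.

**Proposition 1.** *Let $\mathcal G$ be regular and let $\mathcal H$ be any class of functions $\mathcal V\to[-1,1]$. Let $\mathcal H^\star$ consist of all finite sums $\sum_{\ell\ge0}\alpha_\ell P^\ell h_\ell$ with $h_\ell\in\mathcal H$ and $\sum_\ell|\alpha_\ell|\le1$. Then*
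$$
\operatorname{Rad}_n(\mathcal H^\star)\le\operatorname{Rad}_n(\mathcal H)+C/\sqrt n.
$$

## 6 Decoupled GCN with few weight matrices

Fix an integer $a_0\in[1,L]$ and let $a_{j+1}=\lfloor5a_j/4\rfloor+1$. We call the terms $a_j\le L$ *anchors*; there are at most $5\log(eL/a_0)$ of them. Define
$$
\Gamma_{a,p}=\frac{a^p}{p!}\,P^{2a}(I-P^2)^p .
$$
Given an integer $p_0\in[1,L]$, take $a_0=p_0$. The *reduced model* has one weight vector for each of the following filters:

- $P^\ell$ for $\ell<2p_0$;
- $\Gamma_{a,p}P^b$ for each anchor $a$, each $0\le p\le p_0$ and each $b\in\{0,1\}$.

**Theorem 3.** *Let $\varepsilon=4^{-p_0}$. The reduced model has $O(p_0\log(eL/p_0))$ filters. On every graph, it approximates each $f\in\mathcal F$ to root-mean-square error $\varepsilon B_wB_x$, with weights of total norm at most $\frac43B_w$. If $\varepsilon\le(\log(eL))^{-2}$, every family of filters with this approximation guarantee has $\Omega(p_0\log(eL/p_0))$ members.*

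Proposition 1 and Theorem 3 are proved in Appendix D.

## 7 Conclusion

The capacity of DGCN and its worst-case generalization gap are both determined by $\kappa$. Depth is harmless to this model because it adds little capacity. Our lower bounds use graphs of large degree, and we have not determined whether bounded degree lowers the capacity further. Proposition 1 is proved only for regular graphs. We have not optimized any constant.

---

# Supplementary Material

**Organization.** Appendix A bounds the Rademacher complexity, and Appendix B constructs the extremal graphs. Appendix C deduces Theorems 1 and 2. Appendix D proves Proposition 1 and Theorem 3.

We rescale so that $B_x=\gamma=1$. The budget in $\mathcal F$ is then $R$.

## A Complexity bound for DGCN

Write $\Psi_\ell=P^\ell X$ and allow $0\le\ell\le L$. We may assume $L<\infty$, by monotone convergence. Let $S=(i_1,\dots,i_n)$ be independent uniform nodes. For a matrix or vector $Y$ with rows $Y_i$ indexed by nodes, put
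$$
\|Y\|_{\mathcal V}^2=\frac1N\sum_i\|Y_i\|_2^2,\qquad \|Y\|_S^2=\frac1n\sum_s\|Y_{i_s}\|_2^2 .
$$
Then $\mathbb E\|Y\|_S^2=\|Y\|_{\mathcal V}^2$ and $\|\Psi_\ell\|_{\mathcal V}\le1$. Let $\mathcal L=\{i\mapsto\psi(y_if_i):f\in\mathcal F\}$, and let $\mathcal N(\varepsilon)$ be its covering number in $\|\cdot\|_S$.

**Proposition 2.** *For every graph, all labels and all $n\ge1$, we have $\operatorname{Rad}_n(\mathcal L)\le C\sqrt{\kappa/n}$.*

### A.1 Useful lemmas

For a finite sequence $z$ in a Euclidean space, let
$$
\operatorname{var}(z)=\sup\Big(\sum_j\|z_{\ell_{j+1}}-z_{\ell_j}\|^3\Big)^{1/3},
$$
where the supremum is over increasing indices. We use four standard facts.

- **Lépingle [17].** A real square-integrable martingale satisfies $\mathbb E\operatorname{var}(M_0,\dots,M_T)^2\le C\,\mathbb E(M_T-M_0)^2$.
- **Maurey [20, §2.6].** A point in the convex hull of Euclidean vectors of norm at most one is within $k^{-1/2}$ of an average of $k$ of them.
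- **Affine classes [20, Theorem 2.6.7].** If $U\subset\mathbb R^n$ is an affine subspace and $0<\varepsilon\le1$, then $\psi(U)$ has an $\varepsilon$-cover in $\|\cdot\|_S$ of log-size at most $C(1+\dim U)\log(e/\varepsilon)$.
- **Dudley's integral [20, §2.2], with Jensen's inequality.** For $0<\eta\le1$,
$$
\operatorname{Rad}_n(\mathcal L)\le C\eta+\frac C{\sqrt n}\int_\eta^1\sqrt{\mathbb E\log\mathcal N(5\varepsilon)}\,d\varepsilon. \tag{1}
$$

A *run* is a set of hops $I=\{b+2s:s_1\le s\le s_2\}$ with $b\in\{0,1\}$. Define
$$
v_I(i)^2=\sum_{h=1}^{d_0}\operatorname{var}\big(((\Psi_\ell)_{ih})_{\ell\in I}\big)^2 .
$$

**Lemma 1 (the orbit moves little).** *For every run $I$:*

*(a) $\|v_I\|_{\mathcal V}^2\le C\big(\|P^{s_1}\Psi_b\|_{\mathcal V}^2-\|P^{s_2}\Psi_b\|_{\mathcal V}^2\big)$.*

*(b) In $\|\cdot\|_S$, the set $\{\Psi_\ell:\ell\in I\}$ has diameter at most $\|v_I\|_S$. It contains a $\rho$-net of size at most $1+(\|v_I\|_S/\rho)^3$. This remains true if a fixed set of rows is set to zero in every $\Psi_\ell$ and in $v_I$.*

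**Lemma 2 (few directions per scale).** *With the anchors of Section 6:*

*(a) For $2a_0\le\ell\le L$, there are an anchor $a$ and $b\in\{0,1\}$ such that $P^\ell=\sum_{p\ge0}c_p4^{-p}\Gamma_{a,p}P^b$. The sum is finite and $|c_p|\le1$.*

*(b) $\|\Gamma_{a,p}\|_2\le1$. For $p\ge1$ and every $Y$, $\sum_a\|\Gamma_{a,p}Y\|_{\mathcal V}^2\le7\|Y\|_{\mathcal V}^2$.*

**Lemma 3 (covering).** *Fix $S$, a subspace $U\subset\mathbb R^n$, an integer $J\ge1$, and numbers $\tau>0$, $0<\varepsilon\le1$ with $r\tau\le\varepsilon\sqrt J$. For $j\ge1$, let $\mathcal D_j$ be a finite family of $n\times d_0$ matrices with $\|\Delta\|_S\le2^{-j}\tau$. Suppose that on $S$ each $\Psi_\ell$ is a finite sum*
$$
\Psi_\ell=Y_\ell+\sum_jc_{\ell j}\Delta_{\ell j},\qquad |c_{\ell j}|\le1,\quad \Delta_{\ell j}\in\mathcal D_j\cup\{0\},
$$
*where the columns of $Y_\ell$ lie in $U$. Then*
$$
\log\mathcal N(5\varepsilon)\le C(1+\dim U)\log\frac e\varepsilon+d_0J\sum_{j\ge1}2^{-j}\log\Big(e+\frac{2^{j+1}e|\mathcal D_j|}{J}\Big).
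$$

By concavity, the last term has expectation at most $Cd_0J$ whenever $\mathbb E|\mathcal D_j|\le CJ8^j$.

### A.2 Proof of Proposition 2

Let $\eta=\sqrt{\kappa/n}$. We may assume $\eta\le1$. Let $v^2=v_{\rm even}^2+v_{\rm odd}^2$, where the two terms belong to the runs of all even and all odd hops. By Lemma 1(a), $\|v\|_{\mathcal V}^2\le C$.

**Regime I.** The contraction inequality gives
$$
\operatorname{Rad}_n(\mathcal L)\le\frac{2R}n\,\mathbb E\max_\ell\Big\|\sum_s\xi_s(\Psi_\ell)_{i_s}\Big\|_2 .
$$
Condition on $S$. By bounded differences, $\|\sum_s\xi_sY_{i_s}\|_2$ is subgaussian at scale $\sqrt n\|Y\|_S$. Its expected maximum over $k$ matrices of norm at most $\rho$ is therefore at most $C\rho\sqrt{n\log(2k)}$.

Within each parity, chain through nets of radius $2^{-j}\|v\|_S$. By Lemma 1(b) these have size at most $1+8^j$. The conditional expectation is then at most $C\sqrt n(\|\Psi_0\|_S+\|\Psi_1\|_S+\|v\|_S)$. Averaging over $S$ gives $\operatorname{Rad}_n(\mathcal L)\le CR/\sqrt n$.

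**Regime II.** Here $\kappa=d_0r$, and we use only $r\ge1$. Call a node *bad* if $v(i)^2>1/\eta$. At most a $C\eta$ fraction of the nodes are bad. Set their rows to zero in every $\Psi_\ell$, and denote the correspondingly truncated $v_I$ by $\tilde v_I$. Since $\psi(0)=0$, this changes $\operatorname{Rad}_n(\mathcal L)$ by at most $C\eta$.

Fix $\varepsilon\in[\eta,1]$ and put $J=\lceil2r/\varepsilon\rceil$. Then $J\le3r/\eta\le3n\eta$. Group the hops $b+2s$ by $b$ and by $\lfloor J\|P^{s+b}X\|_{\mathcal V}^2\rfloor$. The norm is nonincreasing in $s$, so this gives at most $2(J+1)$ runs. Each has $\|v_I\|_{\mathcal V}^2\le C/J$ by Lemma 1(a).

The variable $\|\tilde v_I\|_S^2$ is an average of $n$ independent variables in $[0,1/\eta]$, each with mean at most $C/J$. Hence
$$
\mathbb E\|\tilde v_I\|_S^4\le\frac C{J^2}+\frac C{Jn\eta}\le\frac C{J^2},\qquad\text{so}\qquad \mathbb E\|\tilde v_I\|_S^3\le CJ^{-3/2}.
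$$
By Lemma 1(b), for each $j\ge0$ the truncated orbit contains a net $\mathcal M_j$ of radius $2^{-j}J^{-1/2}$ with $\mathbb E|\mathcal M_j|\le CJ8^j$.

Let $U$ be spanned by the columns of the members of $\mathcal M_0$. Let $\mathcal D_j$ contain the difference between each member of $\mathcal M_j$ and a nearest member of $\mathcal M_{j-1}$. For large $j$ the net contains the whole finite orbit, so telescoping gives the decomposition in Lemma 3 with $\tau=2J^{-1/2}$. Also $r\tau\le\varepsilon\sqrt J$. Therefore
$$
\mathbb E\log\mathcal N(5\varepsilon)\le Cd_0J\log(e/\varepsilon)\le C\kappa\,\varepsilon^{-1}\log(e/\varepsilon).
$$
The square root is integrable at zero, so (1) finishes this case.

**Regime III.** Take $a_0=\lceil t\rceil$ and $J=\lceil\log(eL/t)\rceil$. There are at most $10J$ pairs $(a,b)$ of an anchor and a parity. Fix $\varepsilon\in(0,1]$ and put $p_0=\lceil t+\log(1/\varepsilon)\rceil$.

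For $j\ge1$, call the matrix $\Gamma_{a,p_0+j}\Psi_b$ *heavy* if its $S$-norm exceeds $2^jJ^{-1/2}$. By Lemma 2(b) and Markov's inequality, the expected number of heavy matrices is at most $14J\sum_{j\ge1}4^{-j}$.

Let $U$ be spanned by the columns of:

- the $\Psi_\ell$ with $\ell<2a_0$;
- the $\Gamma_{a,p}\Psi_b$ with $p\le p_0$;
- the heavy matrices.

Then $\mathbb E\dim U\le Cd_0Jp_0\le C\kappa\log(e/\varepsilon)$.

Let $\mathcal D_j$ consist of $4^{-p_0-j}\Gamma_{a,p_0+j}\Psi_b$ for the matrices that are not heavy, so $|\mathcal D_j|\le10J$. Lemma 2(a) gives the decomposition in Lemma 3 with $\tau=4^{-p_0}J^{-1/2}$.

It remains to check that $r4^{-p_0}\le\varepsilon J$. We have $4^{-p_0}\le4^{-t}\varepsilon$ and
$$
\frac rJ\le\frac{e^{t-1}\log(eL)}{\log(eL/t)}\le e^{t-1}(1+\log t)\le4^t .
$$
Thus $\mathbb E\log\mathcal N(5\varepsilon)\le C\kappa\log^2(e/\varepsilon)$, and (1) applies.

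**Regime IV.** The class $\mathcal F$ lies in a subspace of dimension at most $d_0(L+1)\le2\kappa$. Apply the bound for affine classes and (1). ∎

### A.3 Proof of Lemma 1

(a) It suffices to treat one column $z$ of $\Psi_b$. Let $Q=D^{-1}A$ and $F=D^{-1/2}z$, so that $Q^sF=D^{-1/2}P^sz$. Let $(\omega_s)$ be the stationary random walk, with $\Pr(\omega_0=i)=D_{ii}/\operatorname{tr}D$. By reversibility and the Markov property,
$$
M_s:=(Q^sF)(\omega_s)=\mathbb E[F(\omega_0)\mid\omega_s,\omega_{s+1},\dots].
$$
So $(M_s)$ is a martingale in reversed time. Moreover $\mathbb E[M_s\mid\omega_0]=(Q^{2s}F)(\omega_0)$.

Since $\operatorname{var}$ is a seminorm, Jensen's and Lépingle's inequalities give
$$
\mathbb E\operatorname{var}\big(((Q^{2s}F)(\omega_0))_{s_1\le s\le s_2}\big)^2\le C\,\mathbb E(M_{s_1}-M_{s_2})^2=C(\mathbb EM_{s_1}^2-\mathbb EM_{s_2}^2).
$$
The degree weights cancel. The left side equals $\sum_i\operatorname{var}(((P^{2s}z)_i)_s)^2/\operatorname{tr}D$, and $\mathbb EM_s^2=\|P^sz\|_2^2/\operatorname{tr}D$. Summing over the columns proves (a).

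(b) By Minkowski's inequality in $\ell_{3/2}$, the variation of $(\Psi_\ell)_{\ell\in I}$ in the norm $\|\cdot\|_S$ is at most $\|v_I\|_S$. This bounds the diameter.

Scan the run in order. Select its first term, and then each term farther than $\rho$ from the last one selected. The selected terms form a $\rho$-net. If there are $k$ of them, then $(k-1)\rho^3\le\|v_I\|_S^3$. The same argument applies after rows are set to zero. ∎

### A.4 Proof of Lemma 2

(a) Write $\ell=b+2s$, and let $a$ be the largest anchor with $a\le s$. Then $h=s-a\le a/4$, and
$$
P^{2s}=P^{2a}\big(I-(I-P^2)\big)^h=\sum_{p=0}^h(-1)^p\binom hp\frac{p!}{a^p}\,\Gamma_{a,p}.
$$
The coefficient of $\Gamma_{a,p}$ has modulus at most $(h/a)^p\le4^{-p}$.

(b) On an eigenvector of $P$ with eigenvalue $\lambda$, put $x=1-\lambda^2\in[0,1]$. The eigenvalue of $\Gamma_{a,p}$ lies in $[0,g(ax)]$, where $g(z)=e^{-z}z^p/p!\le1$.

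For $p\ge1$, the function $g$ is unimodal, $g(0)=0$, and $\int_0^\infty g(z)\,dz/z=1/p$. The logarithms of the anchors are at least $\log(5/4)$ apart. Comparing the sum with the integral on each side of the mode gives
$$
\sum_ag(ax)^2\le\sum_ag(ax)\le2+\frac1{p\log(5/4)}\le7 .
$$
Summing over an orthonormal eigenbasis proves (b). ∎

### A.5 Proof of Lemma 3

On $S$, each $f\in\mathcal F$ is an element of $U$ plus $\sum_jf^{(j)}$, where $f^{(j)}=\sum_\ell c_{\ell j}\Delta_{\ell j}w_\ell$. Let $\mathcal A_j$ consist of zero and the signed, normalized, nonzero columns of the members of $\mathcal D_j$. By Cauchy–Schwarz,
$$
\sum_h|w_h|\,\|\Delta e_h\|_S\le\|w\|_2\|\Delta\|_S .
$$
Hence $f^{(j)}\in R\tau2^{-j}\operatorname{conv}\mathcal A_j$.

Put $k=d_0J$ and $k_j=\lfloor k2^{-j}\rfloor$. If $k_j\ge1$, use Maurey's lemma to approximate $f^{(j)}$ by $R\tau2^{-j}$ times an average of $k_j$ elements of $\mathcal A_j$. If $k_j=0$, approximate it by zero. In both cases the error is at most
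$$
\sqrt2\,R\tau\,2^{-j/2}/\sqrt k\le\sqrt2\,2^{-j/2}\varepsilon .
$$
These errors sum to at most $4\varepsilon$.

The number of averages at level $j$ is at most $\binom{k_j+2d_0|\mathcal D_j|}{k_j}$. Its logarithm is at most $k2^{-j}\log(e+2^{j+1}e|\mathcal D_j|/J)$. For each choice of averages at all levels, the approximants lie in one translate of $U$. Multiply this translate by the labels and cover its image under $\psi$ to precision $\varepsilon$. Since $\psi$ is 1-Lipschitz, the union of these covers is a $5\varepsilon$-cover of $\mathcal L$. ∎

## B Construction of the extremal graphs

Let $K=4000$ and $C_0=11000$.

**Proposition 3.** *Let $J,p\ge1$ be integers with $3pK^{J-1}\le L$ and $C_0^pJ\le r$. Then DGCN memorizes $d_0(Jp+1)$ labels, in the form stated in Theorem 1.*

### B.1 Useful lemmas

For a polynomial, $\|\cdot\|_1$ denotes the sum of the moduli of its coefficients.

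**Lemma 4.** *There are $Jp$ distinct rationals $\lambda_\nu\in(0,1)$ and $Jp$ polynomials $\varphi_\nu$ with the following properties. Each $\varphi_\nu$ has degree at most $3pK^{J-1}$, vanishes at $0$ and $1$, and satisfies $\|\varphi_\nu\|_1\le470^p$. The matrix $V=(\varphi_\nu(\lambda_{\nu'}))_{\nu',\nu}$ satisfies $\|V^{-1}\|_2\le2$.*

**Lemma 5.** *Let $0<\lambda_1<\dots<\lambda_q=1$ be rational. There is a symmetric stochastic $q\times q$ matrix $M$ with positive rational entries and orthonormal eigenvectors $h_1,\dots,h_q$ for these eigenvalues. The vector $x=(1,0,1,0,\dots)$ satisfies $|\langle h_j,x\rangle|\ge2/5$ for $j<q$, and $\langle h_q,x\rangle\ge\sqrt q/2$.*

*Moreover, there is a regular graph with $q$ equal groups on which $P$ acts as $M$ on group-constant signals. The group size can be any sufficiently large even number.*

### B.2 Proof of Proposition 3

Let $q=Jp+1$. Apply Lemma 5 to the numbers of Lemma 4, sorted, together with $1$. Take $d_0$ disjoint copies of the resulting graph. Give group $j$ of copy $s$ the feature $x_je_s$.

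Consider one copy, with group labels $y\in\{\pm1\}^q$. We seek a polynomial $\varphi$ with $\varphi(M)x=y$. Equivalently, we need
$$
\varphi(\lambda_j)=b_j:=\frac{\langle h_j,y\rangle}{\langle h_j,x\rangle}\qquad\text{for all }j .
$$
We have $|b_q|\le2$ and $\|(b_j)_{j<q}\|_2\le\frac52\sqrt q$. Take
$$
\varphi(\lambda)=b_q\lambda+\sum_\nu\theta_\nu\varphi_\nu(\lambda),\qquad \theta=V^{-1}(b_j-b_q\lambda_j)_{j<q}.
$$
This polynomial interpolates the required values, and $\|\theta\|_2\le10\sqrt q$. It has no constant term and degree at most $L$.

Let coordinate $s$ of $w_\ell$ be the coefficient of $\lambda^\ell$ for copy $s$. The resulting logits equal the labels. Stack the coefficients $\theta_\nu$ of the copies into vectors $\boldsymbol\theta_\nu\in\mathbb R^{d_0}$. By Cauchy–Schwarz, $\sum_\nu\|\boldsymbol\theta_\nu\|_2\le10q\sqrt{d_0}$. Hence
$$
\sum_\ell\|w_\ell\|_2\le2\sqrt{d_0}+470^p\cdot10q\sqrt{d_0}\le22p\cdot470^pJ\sqrt{d_0}\le C_0^pJ\sqrt{d_0}\le R. \qquad∎
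$$

### B.3 Proof of Lemma 4

For each scale $j\in\{1,\dots,J\}$, choose $p$ rationals $\lambda_{j,i}\in(0,1)$ such that the numbers $z_{j,i}=\lambda_{j,i}^{K^{j-1}}$ lie in $[1/4,3/4]$ and increase in $i$ with gaps at least $1/(4p)$. Let $\Lambda_{j,i}$ be the Lagrange basis polynomials for these $p$ points. Then
$$
\|\Lambda_{j,i}\|_1\le\frac{(8p)^{p-1}}{(i-1)!\,(p-i)!}\le16^{p-1}\frac{p^p}{p!}\le44^p .
$$
With $z=\lambda^{K^{j-1}}$, define
$$
\varphi_{j,i}(\lambda)=\Lambda_{j,i}(z)\left(\frac{z(1-z)}{z_{j,i}(1-z_{j,i})}\right)^p .
$$
Since $z_{j,i}(1-z_{j,i})\ge3/16$, the claims on degree, zeros and coefficients follow. The diagonal blocks of $V$, one for each scale, are identity matrices.

Now evaluate $\varphi_{j,i}$ at a point of scale $j'$, with $s=|j-j'|\ge1$.

- If $j>j'$, then $z\le(3/4)^{K^s}\le2K^{-s}$.
- If $j<j'$, then $1-z\le K^{-s}\log4\le2K^{-s}$.

In either case $z\notin[1/4,3/4]$, so points of different scales are distinct. The value of $\varphi_{j,i}$ has modulus at most $(470K^{-s})^p$.

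Every absolute row sum and column sum of $V-I$ is therefore at most $2p\sum_{s\ge1}(470K^{-s})^p\le1/2$. Thus $\|V-I\|_2\le1/2$, and $\|V^{-1}\|_2\le2$. ∎

### B.4 Proof of Lemma 5

Let $E_j$ average the first $j$ coordinates and fix the others. With $\lambda_0=0$, put
$$
M=\sum_{j=1}^q(\lambda_j-\lambda_{j-1})E_j .
$$
This matrix is symmetric, stochastic, positive and rational.

For $i<q$, let $h_i=(1,\dots,1,-i,0,\dots,0)/\sqrt{i(i+1)}$, with $i$ ones. Let $h_q=\mathbf 1/\sqrt q$. Then $E_jh_i$ equals $h_i$ for $j\le i$ and zero otherwise, so $Mh_i=\lambda_ih_i$.

For $i<q$, the value $|\langle h_i,x\rangle|$ is $\frac12\sqrt{(i+1)/i}$ when $i$ is odd and $\frac12\sqrt{i/(i+1)}$ when $i$ is even. Both are at least $2/5$. Also $\langle h_q,x\rangle=\lceil q/2\rceil/\sqrt q$.

Choose $d$ so that all $dM_{ij}$ are integers, and take groups of any even size greater than $d$. Join groups $i\ne j$ by a $dM_{ij}$-regular bipartite graph. Inside group $i$, place a $(dM_{ii}-1)$-regular graph and add the self-loops. The result is $d$-regular, and $P=A/d$ acts as required. ∎

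## C Proofs of Theorems 1 and 2

We use one moment estimate. Let $T$ be a sum of $n$ independent variables, each equal to $+1$ or $-1$ with probability $1/(2k)$ and zero otherwise. Put $\mu=n/k$. Then $\mathbb ET^2=\mu$ and $\mathbb ET^4\le\mu+3\mu^2$. Hölder's inequality gives
$$
\mathbb E|T|\ge\frac{(\mathbb ET^2)^{3/2}}{(\mathbb ET^4)^{1/2}}\ge\frac{\mu}{\sqrt{1+3\mu}}. \tag{2}
$$

### C.1 Proof of Theorem 1

**Upper bound.** Suppose DGCN memorizes $k$ labels. Apply Proposition 2 with $y\equiv1$ and $n=k$. Let $T_g$ be the sum of the signs $\xi_s$ whose nodes fall in group $g$. Choose $f\ge1$ on the groups with $T_g>0$ and $f\le-1$ elsewhere. By symmetry and (2),
$$
\operatorname{Rad}_k(\mathcal L)\ge\frac1k\sum_g\mathbb E\max\{T_g,0\}\ge\frac14 .
$$
Hence $k\le C\kappa$.

**Lower bound.** Take $k=\min\{\lfloor R^2\rfloor,d_0\}$ disjoint equal cliques with features $e_1,\dots,e_k$. The first hop alone memorizes $k$ labels. This settles regime I. Since $\kappa\le\min\{R^2,d_0L\}$, it also settles every case with $L<L_0:=e^{4C_0}$.

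In regime III with $L\ge L_0$, put
$$
c_0=\frac1{4C_0},\qquad p=\lceil c_0t\rceil,\qquad J=\lceil c_0\log(eL/t)\rceil .
$$
Both $c_0\log K$ and $c_0\log C_0$ are at most $1/2$. Therefore
$$
3pK^{J-1}\le3(c_0t+1)\sqrt{eL/t}\le L,
$$
$$
C_0^pJ\le C_0e^{t/2}\big(c_0\log(eL)+1\big)\le\tfrac12e^{t/2}\log(eL)\le r .
$$
Proposition 3 gives capacity at least $d_0Jp\ge c_0^2\kappa$.

The remaining regimes follow because $\mathcal F$ grows with $L$ and $R$. In regime IV, decrease $R$ until $t=L$. In regime II, decrease $L$ to $L'=\lfloor e^{r-1}\rfloor$ and $r$ to $\log(eL')$. This is regime III with $t=1$, and $\log(eL')\ge r/2$. ∎

### C.2 Proof of Theorem 2

(a) The margin loss dominates the classification error. Let $Z$ be the supremum over $\mathcal L$ of the absolute difference between the average over the smaller side of the split and the average over $\mathcal V$. The gap is at most $2Z$.

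The expectation of a convex function of a sum of sampled vectors does not decrease when sampling without replacement is changed to sampling with replacement [22, Theorem 4; 23]. Apply this to $e^{\theta Z}$ for $\theta>0$. Symmetrization and the bounded-differences inequality then give
$$
\mathbb Ee^{\theta Z}\le\exp\Big(2\theta\operatorname{Rad}_n(\mathcal L)+\frac{\theta^2}{8n}\Big).
$$
So $Z\le2\operatorname{Rad}_n(\mathcal L)+\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$. Proposition 2 completes the proof.

(b) Use the graph of Theorem 1 with $k\ge c\kappa$ groups. Label half of each group $+1$ and the other half $-1$. Let $T_g$ be the sum of the training labels in group $g$. Choose logits equal to $\operatorname{sign}T_g$ on that group, breaking ties arbitrarily. Then
$$
\mathcal R_m^\gamma=\frac12-\frac1{2m}\sum_g|T_g|,\qquad \mathcal R_u=\frac12+\frac1{2u}\sum_g|T_g| .
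$$
As the group size tends to infinity, $T_g$ converges in law to the variable in (2) with $n=m$. The expected gap is thus at least $\frac12(1+3m/k)^{-1/2}-o(1)$. A sufficiently large group size gives (b).

(c) On the same graph, give the groups independent uniform labels. Every such labeling is fitted with margin $\gamma$. If $m\le k/2$, at least half of the test nodes lie in groups with no training node. Every learner errs on each of these nodes with probability at least $1/2$. Some fixed labeling therefore has expected test error at least $1/4$. ∎

## D Omitted proofs

### D.1 Proof of Proposition 1

Fix the signs and define
$$
F(i_1,\dots,i_n)=\sup_{h\in\mathcal H}\Big|\frac1n\sum_s\xi_sh(i_s)\Big| .
$$
Changing one node changes $F$ by at most $2/n$, so its variance under the uniform law is at most $1/n$.

Since the graph is regular, $P$ is stochastic. The matrix $\tilde P=P^{\otimes n}$ is the propagation matrix of a regular graph on $\mathcal V^n$. By Jensen's inequality,
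$$
\sup_{h\in\mathcal H}\Big|\frac1n\sum_s\xi_s(P^\ell h)(i_s)\Big|\le(\tilde P^\ell F)(i_1,\dots,i_n).
$$
The supremum over $\mathcal H^\star$ is therefore at most $\mathbb EF+\sup_\ell|\tilde P^\ell(F-\mathbb EF)|$.

Bound the last supremum by its terms $\ell=0,1$ plus the variations along the even and the odd hops. Lemma 1(a), applied on $\mathcal V^n$ to the signal $F-\mathbb EF$, bounds its expectation by $C/\sqrt n$. Averaging over the signs completes the proof. ∎

### D.2 Proof of Theorem 3

The number of filters follows from the number of anchors. Truncate the expansion in Lemma 2(a) after $p=p_0$. By Lemma 2(b), the error in operator norm is at most $\sum_{p>p_0}4^{-p}\le\varepsilon$. The moduli of the retained coefficients sum to at most $4/3$. Summing over the hops proves the upper bound.

For the lower bound, take $d_0=1$ and choose the margin so that $R=1/(2\varepsilon)$. The allowed error is then half the margin. The assumption $\log(eL)\le\varepsilon^{-1/2}$ gives
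$$
t\ge\log(e/2)+p_0\log2\ge\max\{1,p_0/2\}.
$$
By Theorem 1, there is a graph with $k\ge c\,p_0\log(eL/p_0)$ groups on which $\mathcal F$ contains every group-constant sign vector.

A family of $k'$ filters produces outputs in a subspace of dimension at most $k'$. The expected squared $\|\cdot\|_{\mathcal V}$-distance from a uniformly random group-constant sign vector to this subspace is at least $1-k'/k$. The guarantee requires it to be at most $1/4$. Hence $k'\ge3k/4$. ∎
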